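# A Sharp Error Lower Bound for Nonconvex Extended Fisher Discriminant Analysis on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Fisher discriminant analysis (FDA) has a nonconvex range of parameters, in which the margin is negative. Iwata, Nakatsukasa and Takeda showed how to solve it globally. We determine how much accuracy this can gain for two balanced Gaussian classes with a common covariance matrix. We assume that the ratio of dimension to sample size tends to $\gamma\in(0,1)$ and that the condition number of the covariance is subexponential in the sample size. If $\Delta$ is the Mahalanobis distance between the classes, then every global solution in the nonconvex range has asymptotic error at least $\Phi(-\Delta\sqrt{1-\gamma}/2)$. An explicit example attains this value. The largest asymptotic gain over ordinary FDA is therefore between 5.7 and 6 percentage points. There is no asymptotic gain when the whitened mean difference points in a uniformly random direction. The lower bound holds for every model that maximizes the Euclidean norm over a linearly equivariant compact set. This includes the negative-margin versions of the minimax probability machine, the $\nu$-SVM and the hard margin SVM.

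## 1 Introduction

Several linear classifiers can be continued past the parameter value at which their margin vanishes. Perez-Cruz et al. [12] did this for the $\nu$-SVM. Takeda, Mitsugi and Kanamori [17] gave a common formulation, which also covers the minimax probability machine (MPM) [5] and FDA. A negative margin makes the training problem nonconvex. For the extended FDA, Iwata, Nakatsukasa and Takeda [3] nevertheless obtained a global solution from one generalized eigenvalue problem. They suggested that negative margins may be appropriate for heavily overlapping classes.

We ask how accurate such a global solution can be, and whether a better negative-margin model could go further. We work with $m$ samples in $\mathbb R^n$, drawn equally from two Gaussian classes with a common covariance, where $n/m\to\gamma\in(0,1)$. The covariance is arbitrary except that its condition number is $e^{o(m)}$.

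The main result is a lower bound. Measure angles in the metric of the covariance. Then the squared cosine between a globally optimal negative-margin direction and the Bayes direction is at most $1-\gamma+o(1)$ with high probability. This holds simultaneously for all parameters of the nonconvex extended FDA and for any $e^{o(m)}$ further negative-margin models fixed in advance. We assume no convexity or smoothness of their feasible sets.

We then show that the extended FDA attains the bound on an explicit distribution. Its largest asymptotic gain over FDA is less than 6 percentage points, and it exceeds 5.7 points for $\gamma=1/2$ and $\Delta=1$. The Bayes error there is about 31%, in agreement with the suggestion in [3]. Such distributions are exceptional, however. For a uniformly random whitened mean direction, no choice among these models based on the training data beats FDA asymptotically. By comparison, the convex range of the extended FDA can gain arbitrarily close to 50 points.

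The factor $1-\gamma$ is classical for the unregularized discriminant with a known mean difference, where it is the Reed–Mallett–Brennan loss [14]. The limiting error of FDA is also classical [13], and Dobriban and Wager [2] analyze positive ridge penalties. Mai and Liao [7] show that the square loss is optimal among smooth convex losses for Gaussian classification. These results concern convex training problems.

Generically, the nonconvex extended FDA is a ridge rule with a data-dependent negative penalty. Negative penalties can help in overparametrized regression [4, 19] and classification [18]. The closest result we know is that of Patil, Du and Tibshirani [11], who prove that the optimal penalty for in-distribution squared error is nonnegative when $\gamma<1$. Our example shows that this conclusion fails for classification error. Their deterministic equivalents suggest our bound for a fixed ridge penalty separated from a bounded spectrum. They do not cover penalties at the edge of the spectrum, or models without a resolvent formula. For the negative perceptron, Montanari, Zhong and Zhou [9] bound the correlation of feasible solutions with the signal, using isotropic features and a different label model. We are not aware of an earlier sharp bound for negative-margin models as a class.

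Section 2 defines the models, and Section 3 states the results. Section 4 proves the lower bound by combining a Gaussian inequality for maximizers of convex functions with bidiagonalization. Section 5 gives the examples and the comparison with FDA.

## 2 Problem Setting

Let $m$ be even and $n\le m-2$. The data matrix $X\in\mathbb R^{m\times n}$ has independent rows. The first $m/2$ have law $\mathcal N(\mu_+,\Sigma)$ and the others have law $\mathcal N(\mu_-,\Sigma)$, with $\Sigma$ positive definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Phi$ for the standard normal distribution function. Put
$$
\Delta=\|\Sigma^{-1/2}(\mu_+-\mu_-)\|>0,\qquad
\rho(w)=\frac{(\mu_+-\mu_-)^\top w}{\Delta\,\|\Sigma^{1/2}w\|}.
$$
With equal class probabilities, the infimum over $b$ of the test error of $\operatorname{sign}(x^\top w+b)$ is
$$
\operatorname{err}(w)=\Phi\bigl(-\tfrac{\Delta}{2}\max\{\rho(w),0\}\bigr). \tag{2.1}
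$$
A lower bound on $\operatorname{err}(w)$ thus applies to every method of choosing the bias.

### 2.1 Extended FDA

Let $\bar x_\pm$ be the sample means and $c=\bar x_+-\bar x_-$. Let $A$ be the sum of the two sample covariance matrices, and write $\|w\|_A=(w^\top Aw)^{1/2}$. The extended FDA with parameter $\kappa\ge0$ is
$$
\min_w\ \kappa\|w\|_A-c^\top w\quad\text{subject to}\quad\|w\|=1. \tag{2.2}
$$
At $\kappa_0=(c^\top A^{-1}c)^{1/2}$ it returns the FDA direction $A^{-1}c$. The convex range is $\kappa<\kappa_0$. In the nonconvex range $\kappa>\kappa_0$, the objective is positive. By homogeneity, (2.2) then has the same optimal directions as
$$
\max_w\ \|w\|\quad\text{subject to}\quad\kappa\|w\|_A-c^\top w\le1. \tag{2.3}
$$
This is the formulation behind the probabilistic interpretation in [3, Theorem 3.2].

### 2.2 Negative-margin models

We retain only two features of (2.3). A norm is maximized, and the feasible set follows linear changes of coordinates.

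**Definition 2.1.** A *negative-margin model* consists of a norm $\psi$ on $\mathbb R^n$ and a measurable assignment of a compact, possibly empty, set $K(X)\subset\mathbb R^n$ to each $X$, such that
$$
K(XT)=T^{-1}K(X)\quad\text{for every invertible }T. \tag{2.4}
$$
An *$\eta$-solution* is a nonzero $w\in K(X)$ with $\psi(w)\ge(1-\eta)\max_{K(X)}\psi$.

The framework of [17] maximizes $\min_{x\in\mathcal U}x^\top w$ over $\|w\|=1$, for a compact convex set $\mathcal U=\mathcal U(X)$. The optimal margin is negative exactly when $0\in\operatorname{int}\mathcal U$. In that case the optimal directions maximize $\|w\|$ on
$$
K(X)=\{w: x^\top w\ge-1\text{ for all }x\in\mathcal U\}.
$$
In the other cases we set $K(X)=\emptyset$. Condition (2.4) holds whenever $\mathcal U(XT)=T^\top\mathcal U(X)$. This is true for the ellipsoid of the extended FDA. It is also true for the Minkowski differences of the class ellipsoids (MPM), of the reduced convex hulls ($\nu$-SVM), and of the convex hulls (hard margin SVM).

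We say that a model has *condition number at most $Q$* if some positive multiple $\tilde\psi$ of $v\mapsto\psi(\Sigma^{-1/2}v)$ satisfies
$$
\tilde\psi(v)\le\|v\|,\qquad \tilde\psi(v)^2-\|v\|^2/Q\ \text{ is convex}. \tag{2.5}
$$
These conditions imply $\tilde\psi(v)\ge\|v\|/\sqrt Q$. For the Euclidean norm, one can take $Q=\operatorname{cond}(\Sigma)$. If $\psi_0\le\|\cdot\|$ is any norm, then $\psi=(\psi_0^2+\varepsilon\|\cdot\|^2)^{1/2}$ allows $Q=(1+1/\varepsilon)\operatorname{cond}(\Sigma)$. Small perturbations of the $\ell_1$ norm, for example, are therefore covered.

## 3 Limits on the Accuracy of Negative-Margin Classifiers

We begin with a finite-sample statement, whose constants are not optimized.

**Theorem 3.1.** *Fix $J$ negative-margin models with condition number at most $Q$, and an integer $k\ge1$. Let $\gamma=n/m$ and $\eta=(mQ)^{-6}$. With probability at least $1-2/m$, every $\eta$-solution $w$ of each model satisfies*
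$$
|\rho(w)|\le\frac1{\sqrt{1+\gamma+\dots+\gamma^k}}+17k\sqrt{\frac{43k\log(mQ)+\log J}{n}}. \tag{3.1}
$$
*The same statement holds with $\rho(w)$ replaced by $e^\top\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$, where $e$ is any given unit vector depending measurably on $(\bar x_+,\bar x_-)$.*

The models may even be designed with knowledge of $\mu_\pm$ and $\Sigma$.

The remaining results concern the following regime.

**Assumption A.** We have $m\to\infty$ and $n/m\to\gamma\in(0,1)$, with $\Delta$ fixed. For each $m$, we fix $J$ models with condition number at most $Q$, where $Q\ge\operatorname{cond}(\Sigma)$ and $\log Q+\log J=o(m)$.

Let $\mathcal W$ consist of all $(mQ)^{-6}$-solutions of these models and all global solutions of (2.2) for all $\kappa\ge\kappa_0$. Define
$$
E_*=\Phi\Bigl(-\frac{\Delta}{2}\sqrt{1-\gamma}\Bigr),\qquad
E_{\rm FDA}=\Phi\Bigl(-\frac{\Delta}{2}\sqrt{1-\gamma}\cdot\frac{\Delta}{\sqrt{\Delta^2+4\gamma}}\Bigr).
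$$
The error of FDA converges in probability to $E_{\rm FDA}$ (see [13] and Section 5.1). The factor $\sqrt{1-\gamma}$ is the cost of estimating the covariance, and the last factor is the cost of estimating the means. The next theorem says that negative margins can remove the second cost but not the first. We write $o_p(1)$ for a term that tends to zero in probability.

**Theorem 3.2.** *(i) Under Assumption A,*
$$
\inf_{w\in\mathcal W}\operatorname{err}(w)\ge E_*-o_p(1).
$$
*(ii) For every $\Delta>0$ and $\gamma\in(0,1)$, there are distributions with $\operatorname{cond}(\Sigma)=m$ on which the extended FDA with $\kappa=m$ is nonconvex with probability tending to one and has error $E_*+o_p(1)$.*

Part (i) allows $\kappa$ and the model to be chosen by their true test errors.

**Corollary 3.3.** *Under Assumption A, with probability tending to one, no $w\in\mathcal W$ improves on the error of FDA by $0.06$ or more. For $\gamma=1/2$ and $\Delta=1$, there are distributions on which the nonconvex extended FDA improves on it by more than $0.057$ with probability tending to one.*

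For a typical direction of the mean difference, the gain disappears.

**Theorem 3.4.** *Suppose Assumption A holds. Fix $\Sigma$, $\mu_++\mu_-$ and the models, and then draw $\Sigma^{-1/2}(\mu_+-\mu_-)/\Delta$ uniformly from the unit sphere. If $\hat w\in\mathcal W$ is any measurable function of the training data, then*
$$
\operatorname{err}(\hat w)\ge E_{\rm FDA}-o_p(1).
$$

These results concern global and nearly global solutions. We make no claim about arbitrary local optima, unequal covariances or non-Gaussian classes.

## 4 The Lower Bound via Bidiagonalization

We construct orthonormal vectors $e_1,e_2,\dots$ from the data, starting with the whitened Bayes direction. Each coordinate of a solution in this basis forces the next to be at least about $\sqrt\gamma$ times as large. Summing the squares gives the geometric series in (3.1).

### 4.1 A Gaussian inequality for maximizers

Suppose that $z$ is chosen from an arbitrary set to maximize a convex function of $g+z$, where $g$ is Gaussian. The following lemma says that $z$ cannot cancel a substantial part of $g$. The injectivity step in its proof is the non-crossing argument familiar from optimal transport [8].

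**Lemma 4.1.** *Let $\sigma,\theta,t>0$. Let $R:\mathbb R^d\to\mathbb R$ be such that $R-\sigma\|\cdot\|^2$ is strictly convex, and let $C\subset\mathbb R^d$ be nonempty and bounded. Put*
$$
D(g,z)=\sup_{z'\in C}R(g+z')-R(g+z).
$$
*If $g\sim\mathcal N(0,I_d)$, then with probability at least $1-e^{-t}$,*
$$
g^\top z\ge-\frac t\theta-\frac\theta2\|z\|^2-\frac{D(g,z)}{2\sigma}\qquad\text{for all }z\in C. \tag{4.1}
$$

*Proof.* First let $C$ be finite. Put $R_0=R-\sigma\|\cdot\|^2$ and $B(g,z)=g^\top z+\theta\|z\|^2/2$. Let $z(g)$ be the first maximizer, in a fixed ordering of $C$, of
$$
R(g+z)-2\sigma B(g,z)=R_0(g+z)+\sigma(1-\theta)\|z\|^2+\sigma\|g\|^2.
$$

We claim that $g\mapsto g+\theta z(g)$ is injective. For $z=z(g)$ and $z'=z(g')$, adding the two optimality inequalities gives
$$
R_0(g+z)+R_0(g'+z')\ge R_0(g+z')+R_0(g'+z). \tag{4.2}
$$
Suppose that $g+\theta z=g'+\theta z'$ and $h=z-z'\neq0$. Let $p=(g+g'+z+z')/2$. The arguments on the left of (4.2) are $p\pm(1-\theta)h/2$, and those on the right are $p\pm(1+\theta)h/2$. The function $s\mapsto R_0(p+sh)+R_0(p-sh)$ is even and strictly convex. Since $|1-\theta|<1+\theta$, this contradicts (4.2). Hence $z=z'$ and $g=g'$.

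It follows that the sets $\{g:z(g)=z\}+\theta z$, for $z\in C$, are disjoint. If $\varphi$ is the density of $g$, then
$$
\mathbb E\,e^{-\theta B(g,z(g))}=\sum_{z\in C}\int_{\{z(g)=z\}}\varphi(g+\theta z)\,dg\le1.
$$
By Markov's inequality, $B(g,z(g))\ge-t/\theta$ with probability at least $1-e^{-t}$. For each $z\in C$, the definition of $z(g)$ gives
$$
B(g,z)\ge B(g,z(g))-D(g,z)/(2\sigma).
$$
This proves (4.1) for finite $C$.

For general $C$, take increasing finite subsets with dense union. Passing from a subset to $C$ only increases $D$. Thus (4.1), with $D$ defined by $C$, fails on each subset with probability at most $e^{-t}$. These failure events increase, and both sides of (4.1) are continuous in $z$. The lemma follows. □

### 4.2 Reduction of the data matrix

Replace $X$ by $X\Sigma^{-1/2}$ and $w$ by $v=\Sigma^{1/2}w$. By (2.4), we may then assume that $\Sigma=I$ and that each norm $\psi$ itself satisfies (2.5). It suffices to prove the last assertion of Theorem 3.1, since $\rho$ corresponds to $e=(\mu_+-\mu_-)/\Delta$. Put
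$$
q=mQ,\qquad t=43k\log q+\log J,\qquad\tau=\sqrt{t/n}.
$$
If $\tau>1/17$, then (3.1) is trivial. We therefore assume $\tau\le1/17$, which implies $m>10^4$ and $k+2\le t\le n/289$.

Let the rows of $H\in\mathbb R^{(m-2)\times m}$ be an orthonormal basis of the orthogonal complement of the two class indicator vectors. Then $Z=HX$ is a standard Gaussian matrix independent of $\bar x_\pm$. The matrix $X$ is determined by $Z$ and $\bar x_\pm$, and $A$ is a constant multiple of $Z^\top Z$.

The number $\max_{v\in K(X)}\|Zv\|$ is unchanged by $X\mapsto XT$. Dividing $K(X)$ by it preserves (2.4) and the directions of all $\eta$-solutions. We may thus assume that $K(X)$ is empty or
$$
\max_{v\in K(X)}\|Zv\|=1. \tag{4.3}
$$

We now use the bidiagonalization of a Gaussian matrix, as in [16], on a subspace orthogonal to the sample means. Set $e_1=e$ and $M_1=\mathbb R^{m-2}$. Choose an $(n-3)$-dimensional subspace $L_1$ orthogonal to $e,\bar x_+,\bar x_-$, as a function of the sample means. With $P_L$ denoting orthogonal projection onto $L$, define for $1\le j\le k$
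$$
\begin{aligned}
s_j&=P_{M_j}Ze_j, & a_j&=\|s_j\|, & M_{j+1}&=M_j\cap s_j^\perp,\\
p_j&=P_{L_j}Z^\top s_j/a_j,\quad & b_j&=\|p_j\|,\quad & L_{j+1}&=L_j\cap p_j^\perp,
\end{aligned}
$$
and $e_{j+1}=p_j/b_j$. The vectors $e_1,\dots,e_{k+1}$ are orthonormal, and $\dim L_j=n-j-2$. By induction, $ZL_j\subset M_j$.

Let $G_j:L_j\to M_j$ be the restriction of $Z$. Write its polar decomposition as $G_j=O_jS_j$, where $S_j$ is positive definite on $L_j$ and $O_j$ is an isometric embedding. Put
$$
g_j=O_j^\top s_j=O_j^\top Ze_j,\qquad \beta_j=S_j^{-1}g_j,\qquad X_j=X(I-\beta_je_j^\top).
$$
Then
$$
S_jg_j=G_j^\top s_j=a_jb_je_{j+1}. \tag{4.4}
$$

**Lemma 4.2.** *We have $a_j^2\sim\chi^2_{m-j-1}$ and $b_j^2\sim\chi^2_{n-j-2}$. There is a $\sigma$-field $\mathcal H_j$ that determines $e_j,L_j,S_j$ and $X_j$, and given which $g_j$ is standard Gaussian on $L_j$.*

*Proof.* Let $Z_j=P_{M_j}ZP_{\mathbb Re_j\oplus L_j}$. Let $\mathcal F_j$ be generated by the sample means, $Z-Z_1$, and the pairs $(s_i,p_i)$ with $i<j$. We have the orthogonal decomposition
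$$
Z_j=s_je_j^\top+(s_j/a_j)p_j^\top+Z_{j+1}.
$$
Reveal $s_j$ first and then $p_j$. Induction shows that $Z-Z_j$ is $\mathcal F_j$-measurable and that, given $\mathcal F_j$, the block $Z_j$ is a standard Gaussian map from $\mathbb Re_j\oplus L_j$ to $M_j$. This gives the laws of $a_j$ and $b_j$.

Let $\mathcal H_j$ be generated by $\mathcal F_j$, $G_j$ and $s_j-O_jg_j$. Given $\mathcal F_j$ and $G_j$, the vector $s_j$ is standard Gaussian on $M_j$. Hence $g_j$ has the stated conditional law.

Since $\beta_j\in L_1$, the matrix $X_j$ has the same sample means as $X$. Moreover,
$$
HX_j=Z-O_jg_je_j^\top=(Z-Z_j)+(s_j-O_jg_j)e_j^\top+G_jP_{L_j}.
$$
Thus $X_j$ is $\mathcal H_j$-measurable. □

We use three standard estimates.

- With probability at least $1-e^{-m/2}$, we have $\|Z\|\le3\sqrt m$ [1].
- A standard Gaussian $n\times n$ matrix has smallest singular value at most $\varepsilon$ with probability at most $2.35\varepsilon\sqrt n$ [15]. We apply this to the first $n$ rows of $Z$.
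- A $\chi_d^2$ variable exceeds $d+2\sqrt{dt}+2t$, or falls below $d-2\sqrt{dt}$, with probability at most $e^{-t}$ each [6].

Consequently, with probability at least $1-1/m$,
$$
m^{-2}\le\sigma_{\min}(Z)\le\|Z\|\le3\sqrt m, \tag{4.5}
$$
and for all $j\le k$,
$$
a_jb_j\le(1+4\tau)\sqrt{mn},\qquad\|g_j\|^2\ge(1-3\tau)n. \tag{4.6}
$$

### 4.3 Each coordinate forces the next

For any vector $v$, write $v_j=e_j^\top v$.

**Lemma 4.3.** *With probability at least $1-2/m$, every $\eta$-solution $v$ of each of the $J$ models satisfies*
$$
|v_{j+1}|\ge\sqrt\gamma\,|v_j|-17\tau\|v\|\qquad(1\le j\le k). \tag{4.7}
$$

*Proof.* Fix a model and an index $j$, and condition on $\mathcal H_j$. We drop the subscript from $g_j,\beta_j,S_j,O_j,L_j$. The set $K(X_j)$ is now fixed, and (2.4) gives
$$
K(X)=(I-\beta e_j^\top)K(X_j).
$$
Each point of $K(X)$ therefore has the form
$$
v=y+\zeta-y_j\beta,\qquad y\in L^\perp,\quad\zeta\in L,\quad y+\zeta\in K(X_j). \tag{4.8}
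$$

*Step 1: applying Lemma 4.1.* The space $L^\perp$ has dimension $j+2$. Take a $q^{-10}$-net of its ball of radius $m^2$, with at most $(3q^{12})^{j+2}\le q^{39k}$ points. For each net point $\bar y$ with $\bar y_j\ne0$, define
$$
\begin{aligned}
C&=\{-S\zeta/\bar y_j:\ y+\zeta\in K(X_j),\ \|y-\bar y\|\le q^{-10}\}\subset L,\\
R(x)&=\psi(\bar y-\bar y_jS^{-1}x)^2\quad(x\in L),\qquad
\sigma=\frac{\bar y_j^2}{2Q\|S\|^2}.
\end{aligned}
$$
These objects are fixed by the conditioning, and $R-\sigma\|\cdot\|^2$ is strictly convex by (2.5). Whenever $C$ is nonempty, apply Lemma 4.1 with $\theta=\sqrt t/i$ for each $i=1,\dots,m^2$.

Over all models, indices, net points and values of $i$, there are at most $Jkq^{39k}m^2\le Jq^{42k}$ applications. They all succeed with probability at least $1-q^{-k}\ge1-1/m$. From now on, assume that they succeed and that (4.5) and (4.6) hold.

*Step 2: rounding a solution.* Let $V=\max_{K(X)}\psi$. By (4.3) and (4.5), every point of $K(X)$ has Euclidean norm at most $m^2$, and
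$$
V\ge\frac1{3\sqrt{mQ}}\ge\frac1q,\qquad\|\beta\|\le3m^{5/2}.
$$
For a point (4.8) with $\|y-\bar y\|\le q^{-10}$, put $\bar v=\bar y+\zeta-\bar y_j\beta$. Then
$$
\|\bar v-v\|\le q^{-10}(1+\|\beta\|)\le q^{-7}\le\eta V. \tag{4.9}
$$
When $\bar y_j\neq0$, the corresponding element $z=-S\zeta/\bar y_j$ of $C$ satisfies $R(g+z)=\psi(\bar v)^2$.

Now let $v$ be an $\eta$-solution, so that $V\le2\|v\|$. If $|v_j|<\|v\|/m$, then (4.7) is immediate. Otherwise choose a net point $\bar y$ within $q^{-10}$ of $y=P_{L^\perp}v$. By (4.9),
$$
\|\bar v-v\|\le2\eta\|v\|,\qquad\|\bar v\|\le2\|v\|,\qquad|\bar y_j|=|\bar v_j|\ge\frac{\|v\|}{2m}.
$$
Estimate (4.9) applies to every element of $C$. Hence
$$
D(g,z)\le\bigl((1+\eta)^2-(1-2\eta)^2\bigr)V^2\le24\eta\|v\|^2.
$$
Since $\|S\|\le3\sqrt m$, we obtain
$$
\frac{D(g,z)}{2\sigma}\le864\,\eta Qm^3\le1. \tag{4.10}
$$

*Step 3: comparing coordinates.* Let $u=P_L\bar v=\zeta-\bar v_j\beta$. Then
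$$
z=-\frac{Su+\bar v_jg}{\bar v_j}=-\frac{O^\top Z(u+\bar v_je_j)}{\bar v_j}.
$$
The first expression and (4.4) give
$$
g^\top z=-\|g\|^2-a_jb_j\frac{\bar v_{j+1}}{\bar v_j}. \tag{4.11}
$$
The second gives $\|z\|\le r$, where $r=3\sqrt m\,\|\bar v\|/|\bar v_j|$. We have $2\le r\le12m^{3/2}\le m^2$, so we may use (4.1) with $i=\lceil r\rceil\le 2r$. Together with (4.10), this yields
$$
g^\top z\ge-2r\sqrt t-\tfrac12r\sqrt t-1\ge-3r\sqrt t.
$$
Substituting (4.11) and multiplying by $|\bar v_j|$, we find
$$
a_jb_j|\bar v_{j+1}|\ge\|g\|^2|\bar v_j|-9\sqrt{mt}\,\|\bar v\|.
$$
Divide by $\sqrt{mn}$ and use (4.6) to get
$$
|\bar v_{j+1}|\ge\sqrt\gamma\,|\bar v_j|-16\tau\|\bar v\|.
$$
Replacing $\bar v$ by $v$ costs at most $(4\eta+32\eta\tau)\|v\|\le\tau\|v\|$. This proves (4.7). □

*Proof of Theorem 3.1.* Scale $v$ to unit length and put $\Gamma=1+\gamma+\dots+\gamma^k$. Iterating (4.7) and using the Cauchy–Schwarz inequality gives, for $1\le j\le k$,
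$$
\gamma^{j/2}|v_1|\le|v_{j+1}|+17\tau\sum_{i=0}^{j-1}\gamma^{i/2}\le|v_{j+1}|+17\tau\sqrt{k\Gamma}.
$$
For $j=0$ the inequality holds without an error term. Taking Euclidean norms over $j=0,\dots,k$, we obtain $\sqrt\Gamma\,|v_1|\le1+17k\tau\sqrt\Gamma$. This is (3.1). □

### 4.4 All values of $\kappa$ at once

Theorem 3.1 concerns finitely many models, whereas the set in (2.3) becomes unbounded as $\kappa$ decreases to $\kappa_0$. A rescaling lets us treat the whole range.

**Proposition 4.4.** *Suppose Assumption A holds, and let $e$ be a unit vector depending measurably on the sample means. Then, uniformly in $\mu_\pm$,*
$$
\sup_{w\in\mathcal W}\frac{|e^\top\Sigma^{1/2}w|}{\|\Sigma^{1/2}w\|}\le\sqrt{1-\gamma}+o_p(1).
$$

*Proof.* We keep the whitened coordinates, in which the original Euclidean norm is a multiple of a norm $\psi$ satisfying (2.5). Put $v_0=A^{-1}c/\kappa_0$. For $0\le\phi\le\pi/2$, define
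$$
K_\phi=\{(\cos\phi+\alpha)v_0+(\sin\phi)u:\ c^\top u=0,\ \alpha^2+\|u\|_A^2\le1\}.
$$
Each $K_\phi$ satisfies (2.4).

If $v=xv_0+u'$ with $c^\top u'=0$, then $c^\top v=\kappa_0x$ and $\|v\|_A^2=x^2+\|u'\|_A^2$. Let $\cos\phi=\kappa_0/\kappa<1$. Squaring the constraint in (2.3) and completing the square gives
$$
(\kappa x\sin^2\phi-\cos\phi)^2+\kappa^2\sin^2\phi\,\|u'\|_A^2\le1.
$$
Thus $K_\phi$ is $\kappa\sin^2\phi$ times the feasible set of (2.3). The set $K_0$ is the segment $[0,2v_0]$, whose maximizer is the FDA direction.

Assume (4.5). The ratio $\psi(v)/\|v\|_A$ then lies in an interval $[\ell,q^3\ell]$ for some $\ell>0$. Put $V_\phi=\max_{K_\phi}\psi$. Since $(1+\cos\phi)v_0\in K_\phi$, we have $V_\phi\ge\ell$.

Suppose $|\phi-\phi'|\le q^{-10}$. Points of $K_\phi$ and $K_{\phi'}$ with the same $(\alpha,u)$ are within $2q^{-10}$ in $\|\cdot\|_A$, and hence within $2q^{-7}\ell$ in $\psi$. A maximizer $v$ on $K_\phi$ therefore corresponds to a point $v'\in K_{\phi'}$ with
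$$
\psi(v')\ge(1-4q^{-7})V_{\phi'}\ge(1-\eta)V_{\phi'},\qquad\|v-v'\|\le2q^{-6}\|v\|.
$$
It thus suffices to add at most $2q^{10}$ models $K_{\phi'}$, on a grid of values of $\phi'$, to the given list.

For the enlarged list and any fixed $k$, the second term of (3.1) tends to zero. Letting $k\to\infty$ afterwards proves the proposition. □

Theorem 3.2(i) follows from Proposition 4.4 and (2.1).

## 5 Examples and Comparison with FDA

We again use whitened coordinates, and let $e$ be the unit vector along the mean difference. Then $c=\Delta e+2m^{-1/2}\xi$, where $\xi$ is standard Gaussian and independent of $Z$. Hence $\hat c=c/\|c\|$ satisfies
$$
e^\top\hat c=\frac{\Delta}{\sqrt{\Delta^2+4\gamma}}+o_p(1). \tag{5.1}
$$
With probability tending to one, $\|c\|$ is bounded by a constant and the eigenvalues of $A$ lie in a fixed compact subinterval of $(0,\infty)$ [1].

### 5.1 The baseline

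We recall the classical calculation. Let $f$ be a unit vector independent of $Z$, and let $G$ be the restriction of $Z$ to $f^\perp$. By block inversion, $A^{-1}f$ is a positive multiple of $f-\beta$, where
$$
\beta=(G^\top G)^{-1}G^\top Zf\in f^\perp.
$$
The direction of $\beta$ is uniform in $f^\perp$. Its squared norm is distributed as a ratio $\chi^2_{n-1}/\chi^2_{m-n}$ of independent variables [10], and so tends to $\gamma/(1-\gamma)$. Therefore
$$
\frac{f^\top A^{-1}f}{\|A^{-1}f\|}=\sqrt{1-\gamma}+o_p(1). \tag{5.2}
$$
For $f=\hat c$, uniformity of the direction gives $e^\top\beta=o_p(1)$. Equations (5.1) and (5.2) now show that the error of FDA tends to $E_{\rm FDA}$.

### 5.2 An example attaining the bound

*Proof of Theorem 3.2(ii).* In the original coordinates, take
$$
\Sigma=\operatorname{diag}(1/m,1,\dots,1),\qquad\mu_\pm=\pm\frac{\Delta}{2\sqrt m}(1,0,\dots,0)^\top.
$$
We work on the event that $\|c\|$, $\|A\|$ and $\|A^{-1}\|$ are bounded by constants in whitened coordinates. There $\kappa_0=O(1)$, so $\kappa=m$ is in the nonconvex range for large $m$. Scaled to $\|v\|_A=1$, a solution minimizes
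$$
\frac{m-c^\top v}{\psi(v)},\qquad\psi(v)^2=(e^\top v)^2+\frac1m\|P_{e^\perp}v\|^2.
$$
On the ellipsoid $\|v\|_A=1$, we have $c^\top v=O(1)$ and $\psi(v)=|e^\top v|+O(m^{-1/2})$.

Let $h=(e^\top A^{-1}e)^{1/2}$ and $u=A^{-1}e/h$. Then $\|u\|_A=1$ and $e^\top v=h\,u^\top Av$, and $h$ is bounded away from zero. Comparing the solution $v$ with $u$ gives $\psi(v)\ge(1-O(1/m))h$. Hence $|u^\top Av|\to1$, which means that $v=\pm u+o(1)$.

Comparing $v$ with $-v$ gives $c^\top v\ge0$. On the other hand, $c^\top u=\Delta h+o_p(1)$, because $\xi$ is independent of $u$. The sign is therefore positive with probability tending to one. By (5.2) with $f=e$, we conclude that $\rho\to\sqrt{1-\gamma}$ in probability. □

No knowledge of the true means is needed for the bias in this example. The sample midpoint $(\bar x_++\bar x_-)/2$ is independent of $(c,A)$ and has covariance $\Sigma/m$. The hyperplane through it has the same limiting error.

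### 5.3 The largest gain

*Proof of Corollary 3.3.* Put $s=\Delta/(2\sqrt\gamma)$. Since $\Phi'\le(2\pi)^{-1/2}$,
$$
E_{\rm FDA}-E_*\le\sqrt{\frac{\gamma(1-\gamma)}{2\pi}}\left(s-\frac{s^2}{\sqrt{1+s^2}}\right).
$$
The bracket tends to zero at both ends of $(0,\infty)$. Its only critical point satisfies $s^4+s^2=1$, and its value there is less than $0.3003$. Thus
$$
E_{\rm FDA}-E_*<\frac{0.3003}{2\sqrt{2\pi}}<0.06.
$$
For $\gamma=1/2$ and $\Delta=1$,
$$
E_{\rm FDA}-E_*\ge\frac1{\sqrt{2\pi}}\int_{1/\sqrt{24}}^{1/\sqrt8}\Bigl(1-\frac{x^2}2\Bigr)dx>0.057.
$$
Both claims now follow from Theorem 3.2. □

Table 1 evaluates the limiting formulas for several distances.

**Table 1.** Limiting errors in percent for $\gamma=1/2$.

| $\Delta$ | FDA | Negative-margin limit $E_*$ | Bayes error |
|---|---|---|---|
| 0.5 | 47.7 | 43.0 | 40.1 |
| 1 | 41.9 | 36.2 | 30.9 |
| 2 | 28.2 | 24.0 | 15.9 |
| 4 | 9.1 | 7.9 | 2.3 |

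The convex range has no such limit. Take $\Sigma=\operatorname{diag}(m,1,\dots,1)$ with the mean difference along the first axis, and let $\kappa=0$. In whitened coordinates, the solution of (2.2) is proportional to $(mc_1,c_2,\dots,c_n)^\top$. Hence $\rho\to1$, and the error tends to the Bayes error $\Phi(-\Delta/2)$. Choosing $\Delta$ large and then $\gamma$ close to one makes the gain over FDA arbitrarily close to $1/2$.

### 5.4 Random mean directions

*Proof of Theorem 3.4.* Let $v=\Sigma^{1/2}\hat w/\|\Sigma^{1/2}\hat w\|$. The vector $\hat c$ depends only on the sample means. Proposition 4.4, applied conditionally on $e$, gives
$$
|\hat c^\top v|\le\sqrt{1-\gamma}+o_p(1).
$$
The pair $(Z,\bar x_++\bar x_-)$ is independent of $(e,c)$. The conditional density of $e$ on the sphere, given $X$, is therefore proportional to $\exp(m\Delta\,c^\top e/4)$. In particular, the component of $e$ orthogonal to $\hat c$ has a uniformly distributed direction given $X$. Since $v$ is a function of $X$,
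$$
\rho(\hat w)=e^\top v=(e^\top\hat c)(\hat c^\top v)+o_p(1).
$$
Together with (5.1), this gives
$$
|\rho(\hat w)|\le\frac{\Delta\sqrt{1-\gamma}}{\sqrt{\Delta^2+4\gamma}}+o_p(1).
$$
The theorem follows from (2.1). □
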